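# A short convergence proof for a smoothing augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ye introduced a smoothing augmented Lagrangian method for nonsmooth programs, with simple bilevel programs as the intended application. Their main theorem asserts that, with gradient consistent smoothing and bounded penalty parameters, every accumulation point of a nonterminating run is a Karush-Kuhn-Tucker (KKT) point. We give a short proof from first principles. One estimate shows that both the line search and the inner iteration are finite when the augmented Lagrangian is bounded below, and one passage to the limit gives the KKT conditions. The original uniform continuity assumption is not needed. The exact KKT conclusion requires the feasibility tolerance $\epsilon$ of the algorithm to be zero, as the original proof tacitly assumes. For $\epsilon>0$ we obtain exact stationarity, with feasibility and complementarity up to $\epsilon$, and an example shows that this bound is attained.

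**Key Words.** Smoothing method, augmented Lagrangian method, projected gradient method, gradient consistency, bilevel program.

**2010 Mathematics Subject Classification.** 65K10, 90C26.

## 1 Introduction.

This paper is concerned with the nonsmooth program

$$
\begin{array}{lll}
(\mathrm P)\qquad & \min & G(x)\\
& \text{s.t.} & g_i(x)\le 0,\quad i=0,\dots,p,\\
& & g_i(x)=0,\quad i=p+1,\dots,q,\\
& & x\in\Omega .
\end{array}
$$

Here $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, the functions $G,g_1,\dots,g_q:\mathbb R^n\to\mathbb R$ are continuously differentiable, and $g_0:\mathbb R^n\to\mathbb R$ is locally Lipschitz. Such problems arise from bilevel programs with a nonconvex lower level. In the combined program of Ye and Zhu [14], the function $g_0$ contains the lower level value function, and the equations express the lower level first order condition.

Zhang and Chen [15] coupled smoothing with the projected gradient method, and Lin, Xu and Ye [10] applied this approach to simple bilevel programs. Xu and Ye [12] incorporated it into an augmented Lagrangian method for (P). Their main result [12, Theorem 2.1] says that, if the penalty parameters stay bounded, the accumulation points are KKT points. Xu, Ye and Zhang [13] later obtained a result of the same kind for more general nonsmooth programs.

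The proof in [12] has two stages. The first treats the inner iteration along the lines of Calamai and Moré [2]. It uses monotonicity of the projection, a lemma of Gafni and Bertsekas [6], a result of Dunn [5] on the line search, and uniform continuity of the gradient on level sets. The second splits into two cases according to whether the subproblems are solved exactly. The inexact case rests on an analogue of [10, Lemma 3.3], whose proof is omitted, and on further estimates for the multipliers.

We replace the first stage by a single estimate for rejected step sizes, which rules out both an infinite line search and an infinite inner iteration. In the second stage we pass to the limit directly in the projection inequality for the last inner step. No cases arise, and the multipliers converge by continuity. The only outside facts used are elementary calculus, the projection inequality (1.1) below, and the bound of Clarke's generalized gradient by a Lipschitz constant.

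The ingredients have precedents. The closest treatment of the inner iteration that we know is that of Kanzow and Mehlitz [8]. In a more general setting, they use the mean value theorem at a rejected step and compare the subproblems for two step sizes. They prove finiteness of the line search and convergence of the residual by separate arguments, the latter along a subsequence assumed to converge. We obtain convergence of the inner iterates from summability of the step lengths, a familiar device; compare De Marchi and Themelis [4] for locally Lipschitz gradients. Taking limits in an approximate stationarity condition is standard for safeguarded augmented Lagrangian methods [1, 7], and the gradient at the next-to-last inner iterate is already used in the second case of [12]. Our contribution is the shorter argument.

Two points in [12] need care. First, its algorithm allows a tolerance $\epsilon\ge0$, but its proof begins by asserting that the feasibility and complementarity residual tends to zero. This is correct for $\epsilon=0$. For $\epsilon>0$ both this assertion and the exact KKT conclusion can fail. We therefore prove a statement for all $\epsilon\ge 0$ whose case $\epsilon=0$ is the theorem of Xu and Ye. Second, that proof extracts convergent subsequences of smoothed gradients, although the definition of gradient consistency does not explicitly say that they are bounded. We supply this step. We do not revisit the separate question of when the penalty parameters are bounded.

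Section 2 contains the algorithm and the complete proof. Section 3 gives the consequence for simple bilevel programs, and Section 4 gives the example with positive tolerance.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla h$ is the Jacobian of a map $h$, and $\partial g_0$ is the Clarke generalized gradient. If $L$ is a Lipschitz constant of $g_0$ near $x$, then $\|v\|\le L$ for all $v\in\partial g_0(x)$ [3, Proposition 2.1.2]. The normal cone at $x\in\Omega$ is $\mathcal N_\Omega(x):=\{\xi:\xi^T(y-x)\le0\ \ \forall y\in\Omega\}$. The point $P_\Omega[u]$ of $\Omega$ nearest to $u$ satisfies

$$
(u-P_\Omega[u])^T(y-P_\Omega[u])\le0\qquad\forall y\in\Omega. \tag{1.1}
$$

## 2 Convergence of the smoothing augmented Lagrangian algorithm

Put $h:=(g_0,g_1,\dots,g_q)$. For $\lambda,u\in\mathbb R^{q+1}$ define the continuous function

$$
R(\lambda,u):=\max\big\{|\min\{\lambda_i,-u_i\}|,\ i=0,\dots,p;\ \ |u_i|,\ i=p+1,\dots,q\big\}.
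$$

For $x\in\Omega$, the equation $R(\mu,h(x))=0$ says exactly that $x$ is feasible and that $\mu_i\ge0$ and $\mu_ig_i(x)=0$ for $i=0,\dots,p$.

**Definition 2.1 (KKT point)** *A point $x\in\Omega$ is a KKT point of* (P) *if some $\mu\in\mathbb R^{q+1}$ satisfies $R(\mu,h(x))=0$ and*

$$
0\in\nabla G(x)+\mu_0\,\partial g_0(x)+\sum_{i=1}^q\mu_i\nabla g_i(x)+\mathcal N_\Omega(x). \tag{2.1}
$$

**Definition 2.2** *Continuously differentiable functions $g_\rho:\mathbb R^n\to\mathbb R$, $\rho>0$, form a smoothing family for $g_0$ if $g_{\rho_k}(w_k)\to g_0(x)$ whenever $w_k\to x$ and $\rho_k\uparrow\infty$. The family is gradient consistent if, for each $x$, the set of all limits $\lim_k\nabla g_{\rho_k}(w_k)$ obtained from such sequences is a nonempty subset of $\partial g_0(x)$.*

As in [12], we fix a gradient consistent smoothing family. Let $h_\rho:=(g_\rho,g_1,\dots,g_q)$, and let $\Pi:\mathbb R^{q+1}\to\mathbb R^{q+1}$ replace the coordinates $0,\dots,p$ by their positive parts and leave the others unchanged. The augmented Lagrangian of [12] can then be written as

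$$
G_\rho^{\lambda,c}(x):=G(x)+\frac1{2c}\Big(\|\Pi(\lambda+c\,h_\rho(x))\|^2-\|\lambda\|^2\Big).
$$

It is continuously differentiable, with

$$
\nabla G_\rho^{\lambda,c}(x)=\nabla G(x)+\nabla h_\rho(x)^T\,\Pi(\lambda+c\,h_\rho(x)). \tag{2.2}
$$

Fix $\beta,\sigma_1\in(0,1)$. For a continuously differentiable $\varphi:\mathbb R^n\to\mathbb R$, a point $z\in\Omega$ and $t>0$, set

$$
d(z,t):=P_\Omega[z-t\nabla\varphi(z)]-z,\qquad D(z,t):=-\nabla\varphi(z)^Td(z,t).
$$

The step size $t$ is *accepted* at $z$ if

$$
\varphi(z+d(z,t))\le\varphi(z)-\sigma_1D(z,t), \tag{2.3}
$$

and *rejected* otherwise. The *projected gradient iteration* for $\varphi$ is $z_{s+1}:=z_s+d(z_s,\alpha_s)$, where $\alpha_s$ is the first of $1,\beta,\beta^2,\dots$ accepted at $z_s$.

**Algorithm 2.1** [12] *The data are $\gamma\in(0,1)$, $\sigma,\sigma',\hat\eta>1$, tolerances $\epsilon,\epsilon_1\ge0$, and a box $\Lambda:=[0,\lambda_{\max}]^{p+1}\times[\lambda_{\min},\lambda_{\max}]^{q-p}$ with $\lambda_{\min}<0<\lambda_{\max}$. Start from $x^0\in\Omega$, $\bar\lambda^0\in\Lambda$ and $\rho_0,c_0>0$. For $k=0,1,\dots$, put $\varphi_k:=G_{\rho_k}^{\bar\lambda^k,c_k}$ and do the following.*

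1. *Run the projected gradient iteration for $\varphi_k$ from $z_0=x^k$ until*
$$
\|z_{s+1}-z_s\|/\alpha_s<\hat\eta/\rho_k. \tag{2.4}
$$
*Put $x^{k+1}:=z_{s+1}$ and $\rho_{k+1}:=\sigma\rho_k$.*

2. *Put $\lambda^{k+1}:=\Pi(\bar\lambda^k+c_kh_{\rho_k}(x^{k+1}))$ and $\bar\lambda^{k+1}:=P_\Lambda[\lambda^{k+1}]$.*

3. *Put $r_k:=R(\lambda^{k+1},h_{\rho_k}(x^{k+1}))$. If $k\ge1$ and $r_k>\max\{\epsilon,\gamma r_{k-1}\}$, put $c_{k+1}:=\sigma'c_k$. Otherwise put $c_{k+1}:=c_k$.*

4. *Terminate if $r_k\le\epsilon$ and, in addition, either $P_\Omega[x^{k+1}-\nabla\varphi_k(x^{k+1})]=x^{k+1}$ or $\|x^{k+1}-x^k\|\le\epsilon_1$.*

The line search in [12] also asks that either $\alpha_s\ge\gamma$, or $\alpha_s/\beta$ violate (2.3) with a constant $\sigma_2\in[\sigma_1,1)$ in place of $\sigma_1$. The first accepted step size meets this requirement automatically. Indeed, either it equals $1$ or its predecessor was rejected, and $D\ge0$ by (2.5) below. So the two formulations agree.

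We keep only the first half of [12, Assumption 2.1].

**Assumption 2.1** *For all $\rho,c>0$ and $\lambda\in\mathbb R^{q+1}$, the function $G_\rho^{\lambda,c}$ is bounded below on $\Omega$.*

This holds, for instance, whenever $G$ is bounded below on $\Omega$. The first lemma shows that Step 1 is finite.

**Lemma 2.1** *Let $\varphi$ be continuously differentiable and bounded below on $\Omega$. From any $z_0\in\Omega$, the projected gradient iteration is well defined, and $\inf_s\|z_{s+1}-z_s\|/\alpha_s=0$.*

**Proof.** Inequality (1.1) with $u=z-t\nabla\varphi(z)$ and $y=z$, followed by the Cauchy-Schwarz inequality, gives

$$
\|d(z,t)\|^2\le tD(z,t),\qquad \|d(z,t)\|\le t\|\nabla\varphi(z)\|. \tag{2.5}
$$

Let $\alpha>0$ and $\theta:=\min\{1,t/\alpha\}$. The point $z+\theta d(z,\alpha)$ lies in $\Omega$, so it is no closer to $z-t\nabla\varphi(z)$ than $z+d(z,t)$ is. Expanding the squared distances, and using (2.5) and $\theta\alpha\le t$, we get

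$$
-2tD(z,t)\le\theta^2\|d(z,\alpha)\|^2-2t\theta D(z,\alpha)\le-t\theta D(z,\alpha).
$$

Thus

$$
D(z,t)\ge\tfrac12\min\{1,t/\alpha\}\,D(z,\alpha). \tag{2.6}
$$

The key estimate is the following:

$$
\text{if } y_j\to\bar y \text{ in }\Omega,\ \ t_j\to0,\ \text{ and } t_j \text{ is rejected at } y_j,\ \text{ then } D(y_j,t_j)/t_j\to0. \tag{2.7}
$$

To see this, write $d_j:=d(y_j,t_j)$. By rejection, the mean value theorem and (2.5),

$$
\begin{aligned}
(1-\sigma_1)D(y_j,t_j)&<\varphi(y_j+d_j)-\varphi(y_j)-\nabla\varphi(y_j)^Td_j\\
&\le t_j\,\|\nabla\varphi(y_j)\|\,\|\nabla\varphi(\xi_j)-\nabla\varphi(y_j)\|
\end{aligned}
$$

for some $\xi_j\in[y_j,y_j+d_j]$. By (2.5) we have $d_j\to0$, so $\xi_j\to\bar y$, and continuity of $\nabla\varphi$ gives (2.7).

Suppose that every $\beta^j$ is rejected at some $z\in\Omega$. Then $d(z,1)\ne0$, so (2.5) and (2.6) give $D(z,\beta^j)/\beta^j\ge D(z,1)/2>0$ for all $j$. This contradicts (2.7), so the iteration is well defined.

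Suppose next that $\|z_{s+1}-z_s\|\ge\delta\alpha_s$ for all $s$, with $\delta>0$. By (2.5),

$$
D(z_s,\alpha_s)\ge\delta\|z_{s+1}-z_s\|\ge\delta^2\alpha_s .
$$

The left side is summable, by (2.3) and the lower bound on $\varphi$. Hence $\{z_s\}$ converges and $\alpha_s\to0$. For large $s$, the step size $t_s:=\alpha_s/\beta$ was therefore rejected at $z_s$. But (2.6) gives $D(z_s,t_s)/t_s\ge\beta\delta^2/2$, which again contradicts (2.7). ∎

The second lemma is the compactness property taken for granted in [12]. Its proof begins with the usual perturbed minimization argument for approximating subgradients; compare [11, Corollary 8.47]. Boundedness of smoothed gradients is also studied in [9], under a different definition of smoothing function.

**Lemma 2.2** *If $w_k\to x$ and $\rho_k\uparrow\infty$, then a subsequence of $\{\nabla g_{\rho_k}(w_k)\}$ converges to an element of $\partial g_0(x)$.*

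**Proof.** By gradient consistency, it suffices to show that the sequence is bounded. Let $L$ be a Lipschitz constant of $g_0$ on a closed ball $B$ centered at $x$, and put $M:=L+1$. Let $u_k$ minimize $g_{\rho_k}(u)+M\|u-x\|$ over $B$. Comparison with the point $x$ shows that every accumulation point $u$ of $\{u_k\}$ satisfies

$$
g_0(u)+M\|u-x\|\le g_0(x)\le g_0(u)+L\|u-x\|.
$$

Hence $u_k\to x$. For large $k$ the minimizer $u_k$ is interior to $B$, and so $\|\nabla g_{\rho_k}(u_k)\|\le M$.

Suppose that $\|\nabla g_{\rho_k}(w_k)\|>M$ for infinitely many $k$. For large such $k$, the intermediate value theorem gives $y_k\in[u_k,w_k]$ with $\|\nabla g_{\rho_k}(y_k)\|=M$. Since $y_k\to x$, gradient consistency yields an element of $\partial g_0(x)$ of norm $M>L$, which is impossible. ∎

We can now prove the main theorem.

**Theorem 2.1** *Apply Algorithm 2.1 to* (P) *with a gradient consistent smoothing family.*

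(a) *Under Assumption 2.1, the algorithm either terminates at Step 4 or generates an infinite sequence $\{x^k\}$.*

(b) *Suppose that it generates an infinite sequence and that $\{c_k\}$ is bounded. Then every accumulation point $x^*$ of $\{x^k\}$ lies in $\Omega$ and satisfies* (2.1) *for some $\mu$ with $\mu_0,\dots,\mu_p\ge0$ and $R(\mu,h(x^*))\le\epsilon$. In particular, if $\epsilon=0$, then $x^*$ is a KKT point of* (P).

**Proof.** Part (a) follows from Lemma 2.1. In (b) we have $\rho_k=\sigma^k\rho_0\uparrow\infty$, and $x^*\in\Omega$ because $\Omega$ is closed. Being bounded, $c_k$ is eventually equal to a constant $c$. By Step 3, $r_k\le\max\{\epsilon,\gamma r_{k-1}\}$ for all large $k$, and hence $\limsup_k r_k\le\epsilon$.

Write the last inner step of iteration $k$ as $x^{k+1}=P_\Omega[w^k-t_k\nabla\varphi_k(w^k)]$, where $0<t_k\le1$, and put $e^k:=(w^k-x^{k+1})/t_k$. By (2.4), $\|w^k-x^{k+1}\|\le\|e^k\|\to0$. By (1.1),

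$$
\big(e^k-\nabla\varphi_k(w^k)\big)^T(y-x^{k+1})\le0\qquad\forall y\in\Omega. \tag{2.8}
$$

Pass to a subsequence along which $x^{k+1}\to x^*$, so that also $w^k\to x^*$. By compactness of $\Lambda$ and Lemma 2.2, we may further assume that $\bar\lambda^k\to\bar\lambda$ and $\nabla g_{\rho_k}(w^k)\to v\in\partial g_0(x^*)$. Both $h_{\rho_k}(w^k)$ and $h_{\rho_k}(x^{k+1})$ tend to $h(x^*)$. Therefore both $\Pi(\bar\lambda^k+c_kh_{\rho_k}(w^k))$ and $\lambda^{k+1}$ tend to

$$
\mu:=\Pi(\bar\lambda+c\,h(x^*)),
$$

whose coordinates $0,\dots,p$ are nonnegative. By (2.2), the limit of (2.8) reads

$$
-\Big(\nabla G(x^*)+\mu_0v+\sum_{i=1}^q\mu_i\nabla g_i(x^*)\Big)\in\mathcal N_\Omega(x^*),
$$

which gives (2.1). Finally, along the same subsequence, $R(\mu,h(x^*))=\lim r_k\le\epsilon$. ∎

## 3 Application to simple bilevel programs

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $Y\subseteq\mathbb R^m$ be compact and convex with nonempty interior. Assume that $F$, $f$, $\nabla_yf$ and $g_{m+1},\dots,g_l$ are continuously differentiable in $(x,y)$, and put $V(x):=\min_{y\in Y}f(x,y)$. When the lower level solutions are interior to $Y$, the combined program of [12, 14] is

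$$
\begin{array}{lll}
(\mathrm{CP})\qquad & \min & F(x,y)\\
& \text{s.t.} & f(x,y)-V(x)\le0,\qquad \nabla_yf(x,y)=0,\\
& & g_i(x,y)\le0,\quad i=m+1,\dots,l,\\
& & (x,y)\in X\times Y.
\end{array}
$$

The function $V$ is locally Lipschitz. Lin, Xu and Ye [10] proved that the functions

$$
\gamma_\rho(x):=-\rho^{-1}\ln\int_Y\exp[-\rho f(x,y)]\,dy
$$

form a gradient consistent smoothing family for $V$. We use their result only here, to check the hypothesis of Theorem 2.1 and so recover [12, Theorem 3.1].

**Theorem 3.1** *Under the assumptions of this section, apply Algorithm 2.1 to* (CP) *with $g_\rho:=f-\gamma_\rho$ and $\epsilon=0$. If it generates an infinite sequence with bounded $\{c_k\}$, then every accumulation point is a KKT point of* (CP). *If $F$ is bounded below on $X\times Y$, then every execution of Step 1 is finite.*

**Proof.** Problem (CP) has the form (P) with $\Omega=X\times Y$ and $g_0=f-V$. Since $f$ is continuously differentiable, $\partial g_0(x,y)=\nabla f(x,y)-\partial V(x)\times\{0\}$. Hence $\{f-\gamma_\rho\}$ is a gradient consistent smoothing family for $g_0$, and Theorem 2.1(b) applies. A lower bound for $F$ gives Assumption 2.1, so the last assertion follows from Lemma 2.1. ∎

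## 4 An example with positive tolerance

The following example shows that the bound $\epsilon$ in Theorem 2.1(b) cannot be lowered. The data are smooth and $\Omega$ is compact, so all of [12, Assumption 2.1] holds.

**Example 4.1** Let $\epsilon>0$, $0\le\epsilon_1<2$ and $\sigma_1\le1/2$. Take $p=0$, $q=1$, $\Omega=[-2,2]^2$ and

$$
G(x)=-\tfrac12x_1^2+\tfrac14x_2^2,\qquad g_0\equiv g_\rho\equiv-1,\qquad g_1(x)=\epsilon x_1 .
$$

Choose $\lambda_{\max}=-\lambda_{\min}=1/\epsilon$, $c_0=2/\epsilon^2$, $\bar\lambda^0=(0,1/\epsilon)$ and $x^0=(1,1)$.

We show by induction that $c_k=c_0$, $\bar\lambda^k=(0,a/\epsilon)$ and $x^k=(a,b_k)$, where $a=(-1)^k$ and $0<b_k\le2^{-k}$. If this holds at iteration $k$, then

$$
\varphi_k(x)=\tfrac12x_1^2+ax_1+\tfrac14x_2^2 .
$$

The unit gradient step sends $(x_1,x_2)\in\Omega$ to $(-a,x_2/2)\in\Omega$. It is accepted because $\nabla^2\varphi_k\preceq I$ and $\sigma_1\le1/2$. Step 1 therefore ends at $x^{k+1}=(-a,b_{k+1})$ with $0<b_{k+1}\le b_k/2$. Step 2 gives $\bar\lambda^{k+1}=\lambda^{k+1}=(0,-a/\epsilon)$. Then $r_k=\epsilon$, so $c_{k+1}=c_0$. Step 4 does not terminate, because $b_{k+1}\ne0$ and $\|x^{k+1}-x^k\|\ge2$.

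Thus the algorithm runs forever with a constant penalty parameter. Its accumulation points are $(\pm1,0)$, at which $|g_1|=\epsilon$. They are infeasible, although the problem has the KKT point $(0,0)$.
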